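# Can the Data Choose the Level of Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advice on how to cluster standard errors presumes that the assignment mechanism is known. We consider nested clusters and an unknown mechanism. Treatments may be positively or negatively correlated at any level, differently in different places, and no two clusters need be independent. We only require that any two observations be equally likely to be treated, given the treatments outside the two clusters that separate them. We construct a confidence interval for the average treatment effect that selects the clustering level from the realized treatments, and we prove that it is asymptotically valid uniformly over this class. It reduces to the pair-clustered interval in paired experiments, to the unit-clustered interval in cluster-randomized experiments, and to Neyman's interval in stratified experiments. Two lower bounds describe the limits of such adaptation.

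---

This paper shows that a researcher does not need to know how a treatment was assigned in order to cluster standard errors correctly. The realized treatments can choose the level, and the resulting test keeps its error rate.

Suppose that villagers live in villages, villages lie in districts, and districts lie in a few regions. If villages were paired and one village per pair was treated, de Chaisemartin and Ramirez-Cuellar (2024) show that one should cluster by pair. If villages drew their treatment probabilities independently, Abadie et al. (2023) give a different prescription. Both start from a known type of design. In a natural experiment, the design is rarely known. Some districts may adopt a program wholesale, others may pair their villages, and others may hold lotteries among villagers.

Two shortcuts come to mind. The first is to cluster at the coarsest level. This requires many regions, and when treatment effects vary across regions it can inflate the standard error by an unbounded factor.

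The second is to include fixed effects at the finest level where every cluster has treated and untreated observations. This can be inconsistent. Let each district have two villages of equal size. The first is treated as a whole, on a coin flip. In the second, a random half of the villagers is treated. Everyone is treated with probability $1/2$, and every district has both arms. Yet the regression with district fixed effects gives weights $1/3$ and $2/3$ to the two villages' effects. With many districts, its $t$-test can reject a true hypothesis on the average effect with probability tending to one.

Our main result is a single confidence interval that is valid for all the designs just described, for their mixtures, and for many others. Clusters may have unequal sizes, treatment effects may be heterogeneous, and there may be as few as one region. The error rate of the corresponding test is asymptotically no larger than its target, and it equals the target when the effect is constant. In paired, cluster-randomized and stratified experiments, the procedure returns the estimator and standard error of a researcher who knew the design.

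The intuition is as follows. Pick one villager at random in each village of a district. Under our assumption, the treatments of these villagers are exchangeable, whatever the village sizes and whatever happens inside villages or outside the district. Given how many of them are treated, they form a completely randomized experiment. We analyze that experiment with Neyman's formulas, and then average over the picks so that no data are lost. This fails only if the picked villagers all have the same treatment. The probability of that failure can be computed from the data, and we use the finest level at which it is negligible.

We also prove two lower bounds. First, under the usual assumption that coarse clusters are independent and otherwise unrestricted, no valid interval can adapt to a finer level, even when treatments are in fact independent coin flips. Second, under our assumption, a vanishing fraction of fully treated clusters is enough to make coarse clustering unavoidable.

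### Related literature

Imai, King and Nall (2009) and de Chaisemartin and Ramirez-Cuellar (2024) study paired experiments, where treatments are negatively correlated. Abadie et al. (2023) study positive correlation within one layer of independent clusters. Their assignment mechanisms belong to our class. Klosin and Roth (2026) build conservative variance estimators for general designs from the graph of jointly unobservable potential outcomes. That graph is a feature of the design, which is unknown here. Conditioning on realized treatment counts, as in Miratrix, Sekhon and Yu (2013) and Pashley, Basse and Miratrix (2021), requires a known conditional design. With partially treated subclusters of unequal sizes, that is not available either.

Ibragimov and Müller (2016) and MacKinnon, Nielsen and Webb (2023) test a fine clustering level against a coarse one, in model-based frameworks. Controlling the error rate of such a test does not control the coverage of the interval reported afterwards. We know of no earlier data-driven choice of level with a uniform design-based guarantee for the average treatment effect.

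We borrow two devices. Drawing one observation per cluster, averaging, and subtracting the resampling variance is the within-cluster resampling of Hoffman, Sen and Weinberg (2001); see also Follmann, Proschan and Leifer (2003). They use it with independent clusters at a known level. Our central limit argument follows the idea of Comets and Janžura (1998), who show that conditional centering and a random normalization can replace independence. What is new is the class of designs, the exact identities that hold on it, the validity of the interval after selection, and the lower bounds.

Section 1 presents the theoretical results. Section 2 applies them to standard designs. Section 3 discusses extensions, and Section 4 concludes. Proofs are in the Appendix.

## 1. Theoretical Results

### 1.1 Setup

There are $n$ observations. Observation $i$ has fixed potential outcomes $y_i(0),y_i(1)\in[0,1]$, a random treatment $W_i\in\{0,1\}$, and an observed outcome $Y_i=y_i(W_i)$. Let $\mu_d=n^{-1}\sum_i y_i(d)$. The target is the average treatment effect $\tau=\mu_1-\mu_0$.

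The researcher observes nested partitions of the sample into clusters, at levels $0,\dots,L$. Level 0 is the whole sample, and level $L$ consists of single observations. Clusters of level $k+1$ that lie in the same cluster of level $k$ are *siblings*. At the first level where two observations $i$ and $j$ are separated, they lie in two sibling clusters. Let $A_{ij}$ be the union of those two clusters. For a set $A$, let $W_{-A}$ denote the treatments of the observations outside $A$.

**Assumption 1 (Hierarchical assignment).** For all $i\neq j$,
$$\mathbb E\left[W_i-W_j\mid W_{-A_{ij}}\right]=0 .$$

For two villagers from different villages of one district, the treatments in all other villages must not help predict which of the two is treated. The treatment probability may be unknown.

**Lemma 1.** Assumption 1 holds in each of the following cases.

1. For some levels $a<b$, treatment is constant within level-$b$ clusters, exchangeable across the level-$b$ clusters of each level-$a$ cluster, and independent across level-$a$ clusters, and $\mathbb P(W_i=1)$ does not depend on $i$.
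2. Each cluster $c$ receives a propensity $\pi_c\in[0,1]$, one level after another. Given the propensities drawn so far, each cluster $c$ of the current level independently draws its subclusters' propensities from an exchangeable distribution with mean $\pi_c$. That distribution may depend on $c$ and $\pi_c$. Finally, $W_i=\pi_{\{i\}}\in\{0,1\}$.
3. The design is a mixture of designs that satisfy Assumption 1.

*Proof.* See Appendix A.

Point 1 covers Bernoulli, complete, clustered, paired and stratified assignment. Point 2 covers the mechanism of Abadie et al. (2023), its versions with several layers, and designs where the level of assignment varies from place to place. By Point 3, a common shock may determine how every cluster is randomized.

### 1.2 Properties of the Estimators at a Given Level

Let $g$ be a set of $m\ge2$ sibling clusters, which we call *units*. Unit $u$ has $n_u$ observations, of which a share $p_{u,d}$ has treatment $d$. Let $x=(x_i)$ be any observed variable.

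Draw one observation $r(u)$ uniformly from each unit, independently. Let $D_u=W_{r(u)}$ and $X_u=n_ux_{r(u)}$. Let $m_d$ be the number of units with $D_u=d$. Let $\bar X_d$ and $s_d^2$ be the sample mean and variance of $X_u$ among them, with $\bar X_d=0$ if $m_d=0$. Define
$$
T^*=m(\bar X_1-\bar X_0),\qquad
V^*=\begin{cases}m^2\left(s_1^2/m_1+s_0^2/m_0\right)&\text{if } m_0,m_1\ge2,\\ (T^*)^2&\text{otherwise.}\end{cases}
$$
Let $\mathbb E^*$, $\mathbb V^*$ and $\mathbb P^*$ refer to the draws, holding the data fixed. We set
$$
\widehat T_{g,d}(x)=\mathbb E^*[m\bar X_d],\qquad \widehat T_g=\widehat T_{g,1}-\widehat T_{g,0},\qquad \widehat V_g(x)=\mathbb E^*[V^*]-\mathbb V^*(T^*).
$$
These are functions of the data alone. For a nonnegative integer variable $B$, $\mathbb E[1/(1+B)]=\int_0^1\mathbb E[(1-s)^B]\,ds$. Hence $\widehat T_{g,d}$ is a weighted total:
$$
\widehat T_{g,d}(x)=\sum_{u}\gamma_{u,d}\sum_{i\in u:\,W_i=d}x_i,\qquad \gamma_{u,d}=m\int_0^1\prod_{u'\ne u}(1-s\,p_{u',d})\,ds .
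$$
The probability that the draws miss arm $d$ is
$$F_{g,d}=\prod_u(1-p_{u,d}).$$
Let $F_g=F_{g,0}+F_{g,1}$ and $\theta_g=\mathbb P^*(m_0\ge2,\,m_1\ge2)$.

Suppose that $x_i=x_i(W_i)$ for fixed numbers $x_i(0)$ and $x_i(1)$. Let $T_{g,d}=\sum_{i\in g}x_i(d)$ and $T_g=T_{g,1}-T_{g,0}$, and define $T_u$ in the same way for each unit. Let
$$
H_g=(1-\theta_g)\,T_g^2+\theta_g\,\frac m{m-1}\sum_u\left(T_u-\frac{T_g}m\right)^2\ \ge 0 .
$$

**Lemma 2.** If Assumption 1 holds, then:

1. $\mathbb E\big[\widehat T_{g,d}-(1-F_{g,d})T_{g,d}\,\big|\, W_{-g}\big]=0$ for $d=0,1$.
2. $\mathbb E\big[\widehat V_g-\widehat T_g^2+T_g^2-H_g\,\big|\, W_{-g}\big]=0$.
3. If the sets $g$ partition the sample and $F_g=0$ almost surely for every $g$, then $\sum_g\widehat T_g$ is unbiased for $\sum_gT_g$, and
$$\mathbb E\Big[\sum_g\widehat V_g\Big]=\mathbb V\Big(\sum_g\widehat T_g\Big)+\mathbb E\Big[\sum_gH_g\Big].$$

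*Proof.* See Appendix A.

Point 1 shows that the estimator's only bias comes from draws that miss an arm, and $F_g$ is observed. In the two-village example of the introduction, $F_g=1/2$ in every district, so the data reveal the problem. Point 3 extends the familiar upward bias of the pair-clustered and Neyman variance estimators to unknown designs. The bias $H_g$ depends on the outcomes only through treatment effects.

### 1.3 Which Level Should Be Used?

When working *at level $k$*, we call level-$k$ clusters *strata* and index them by $v$. The units are the clusters of level $k+1$, and there are $G_k$ of them in total. Define
$$
\widehat n_d=\sum_v\widehat T_{v,d}(\mathbf 1),\qquad \widehat\mu_d=\frac1{\widehat n_d}\sum_v\widehat T_{v,d}(Y),\qquad e_i=\frac{Y_i-\widehat\mu_{W_i}}{\widehat n_{W_i}},
$$
$$
\widehat\tau_k=\widehat\mu_1-\widehat\mu_0,\qquad \widehat{\mathbb V}_k=\sum_v\widehat V_v(e).
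$$
Thus $\widehat\tau_k$ is a weighted difference in means.

Let $\bar p_{v,d}$ be the unweighted average of $p_{u,d}$ over the units of stratum $v$. Fix $\epsilon\in(0,1/4]$. The score of level $k$ is
$$
\kappa_k=\min_v\,\min\left\{\frac{\bar p_{v,0}}\epsilon,\ \frac{\bar p_{v,1}}\epsilon,\ \frac1{G_kF_v}\right\},
$$
with $1/0=\infty$. It depends on the treatments only.

Let $\mathcal K\subset\{0,\dots,L-1\}$ be a set of candidate levels, chosen from the cluster sizes. Draw $U$ uniformly on $[1,2]$, independently of the data, and select
$$\widehat k=\max\{k\in\mathcal K:\ \kappa_k\ge U\}.$$
Fix $\delta>0$, and let $z$ be the $1-\alpha/2$ standard normal quantile. The confidence interval is
$$
CI=\widehat\tau_{\widehat k}\ \pm\ z\sqrt{\max\left\{\widehat{\mathbb V}_{\widehat k},\ \delta/G_{\widehat k}\right\}} .
$$
If no level qualifies, $CI=[-1,1]$. We denote the length of the interval by $|CI|$.

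**Assumption 2.** The set $\mathcal K$ has at most $K$ elements. For each $k\in\mathcal K$, every stratum has at least two units, and no unit has more than $Rn/G_k$ observations.

**Theorem 1.** Fix $\alpha,\epsilon,\delta,K$ and $R$. Consider any sequence of hierarchies, designs and potential outcomes satisfying Assumptions 1 and 2, with $\min_{k\in\mathcal K}G_k\to\infty$.

1. $\limsup\mathbb P(\tau\notin CI)\le\alpha$.
2. Suppose that $y_i(1)-y_i(0)=\tau$ for all $i$, and that with probability tending to one a level is selected and $\widehat{\mathbb V}_{\widehat k}\ge\delta/G_{\widehat k}$. Then $\mathbb P(\tau\notin CI)\to\alpha$.
3. There is a constant $C$, depending only on $\alpha,\epsilon,\delta$ and $R$, such that
$$\mathbb P\left(\text{a level is selected and }|CI|>C\,G_{\widehat k}^{-1/2}\right)\to0.$$

*Proof.* See Appendix B.

Point 1 is our main result. Because it holds along every sequence, it is uniform over designs and outcomes. It covers designs close to the boundary between two levels, and designs under which $\widehat k$ remains random in the limit. It requires many units, but not many strata. With four regions, the researcher leaves level 0 out of $\mathcal K$, and the regions become the coarsest possible strata.

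Point 2 shows that validity is not obtained by inflating the standard error. Point 3 shows that the effective sample size is the number of units at the selected level.

It is easy to see when a level qualifies. Suppose that every stratum has $\bar p_{v,0},\bar p_{v,1}\ge2\epsilon$. Suppose also that every stratum either contains a fully treated and a fully untreated unit, or has at least $\log(4G_k)/(2\epsilon)$ units. Then $\kappa_k\ge2$, so the procedure selects level $k$ or a finer one.

The floor $\delta$ may be arbitrarily small. It replaces the customary assumption that the normalized variance stays away from zero. The draw $U$ matters only if some score lies in $[1,2)$. A researcher who prefers a deterministic rule may report the union of the intervals over $U\in[1,2]$, which also satisfies Point 1.

### 1.4 Can One Do Better?

Two features of Theorem 1 may look restrictive. It imposes Assumption 1 inside clusters, where cluster-robust inference usually allows any dependence. It also gives up on a level even if most strata at that level contain both arms. We now show that neither feature can simply be removed.

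Consider $G\to\infty$ clusters of $N$ observations each, where $N$ may grow arbitrarily fast. Call an interval $I$ *valid* over a class of designs if $\limsup\mathbb P(\tau\notin I)\le\alpha$ along every sequence of designs in the class and of outcomes in $[0,1]$.

For $N$ a multiple of four and $f\in[0,1/3]$, let $\mathcal D_f$ be the following design. Each cluster independently draws a treated share equal to $1/4$, $3/4$ or $1$, with probabilities $(1+f)/2$, $(1-3f)/2$ and $f$. It then treats a uniformly random subset of that size. The mean share is $1/2$ for every $f$.

**Theorem 2.**

1. Let $I$ be valid over all designs with independent clusters and $\mathbb P(W_i=1)=1/2$. There are potential outcomes such that, when the $W_i$ are independent fair coin flips,
$$\liminf\mathbb P\left(|I|\ge G^{-1/2}/10\right)\ge0.9-2\alpha .$$
2. Let $I$ be valid over all designs satisfying Assumption 1. Let $f\le G^{-1/2}/10$ and $fG\to\infty$. There are potential outcomes such that, under $\mathcal D_f$,
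$$\liminf\mathbb P\left(|I|\ge f/3\right)\ge7/8-2\alpha .$$

*Proof.* See Appendix C.

Point 1 shows that under the usual assumptions, no procedure can safely move to the individual level, with or without a preliminary test. Under Assumption 1, with the same coin flips and $N/\log G\to\infty$, our interval has length $O_p((GN)^{-1/2})$.

Point 2, with $f=G^{-1/2}/10$, shows that a vanishing fraction of fully treated clusters forces a length of order $G^{-1/2}$. Our interval attains that order. A researcher who knew the design could do much better. The partially treated clusters are then a random sample of all clusters, so the average of their differences in means has mean squared error $O(f/G+1/n)$. Ignorance of the design is therefore sometimes costly for every method.

## 2. Application to Standard Designs

In standard designs, that ignorance has no cost.

**Proposition 1.** Let $k\in\mathcal K$. Suppose that the realized treatment is constant within each unit of level $k+1$, and that each stratum's fraction of treated units lies in $[2\epsilon,1-2\epsilon]$. Then $\widehat k=k$ for every $U$. Moreover, $\widehat T_v(x)$ and $\widehat V_v(x)$ equal $T^*$ and $V^*$ computed from the unit totals $\sum_{i\in u}x_i$. In particular, the equalities in Table 1 hold.

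*Proof.* See Appendix A.

**Table 1. The procedure in standard designs**

| Design | $\widehat\tau_{\widehat k}$ | $\widehat{\mathbb V}_{\widehat k}$ |
|---|---|---|
| Pairs of units, of any sizes | Difference in means | Pair-clustered estimator |
| Units of any sizes, randomized in one stratum | Difference in means | Unit-clustered estimator, with a factor $m_d/(m_d-1)$ in arm $d$ |
| Individuals randomized within strata | Size-weighted average of the strata's differences in means | Neyman's stratified estimator |

*Notes:* The last two rows suppose at least two units per arm in each stratum.

The first row is the estimator recommended by de Chaisemartin and Ramirez-Cuellar (2024). The last row also applies, with probability tending to one, to the mechanism of Abadie et al. (2023), if propensities stay in a compact subset of $(2\epsilon,1-2\epsilon)$ and all clusters are large relative to $\log n$. The interval then has length $O_p(n^{-1/2})$, although treatments are correlated within clusters.

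## 3. Extensions

**Unequal treatment probabilities.** Lemma 2 uses Assumption 1 only for pairs of observations inside $g$. Theorem 1 therefore needs it only for pairs lying in the same stratum of the coarsest candidate level. Treatment probabilities may differ across those strata in unknown ways.

**Finite samples and a few uninformative strata.** Lemma 2 also yields an interval that is valid for any sample size and any hierarchy.

**Proposition 2.** Suppose that Assumption 1 holds. Fix a partition of the sample into sets $g$, each made of $m_g\ge2$ sibling clusters. Let $n_g$ be the number of observations in $g$, and let $N_g=m_g\max_{u\in g}n_u$. For any $\beta\in(0,1)$, with probability at least $1-\beta$,
$$
\Big|\frac1n\sum_g\widehat T_g(Y)-\tau\Big|\le\frac1n\sum_gn_gF_g+\frac1n\sqrt{2\log(2/\beta)\sum_gN_g^2}\ .
$$

*Proof.* See Appendix A.

Intersecting $CI$ with this interval at $\beta=1/n$ preserves Point 1 of Theorem 1. This shows that Point 2 of Theorem 2 is sharp in $f$. Under $\mathcal D_f$ with $N\ge4\log n$, cut each cluster into sets of between $\lceil4\log n\rceil$ and $2\lceil4\log n\rceil$ observations. A set in a partially treated cluster misses an arm with probability at most $2(3/4)^{4\log n}\le2/n$. The interval then has length $O_p(f+n^{-1/2}\log n)$.

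**What is not covered.** We do not claim that $CI$ is the shortest valid interval under every design. If individuals flip independent coins and households are small, some households are fully treated by chance, and the procedure clusters at least by household. This is valid, but conservative when effects vary across households. If every cluster has only a few subclusters and assignment is not stratified, no level may qualify. We have not treated non-nested clusters or spillovers, and we have not simulated the interval's finite-sample coverage.

## 4. Conclusion

The appropriate level of clustering depends on the assignment mechanism, but the researcher need not know that mechanism. If assignment is hierarchical in the sense of Assumption 1, one can stratify on the finest clusters in which a draw of one observation per subcluster would almost certainly contain both arms. One then applies Neyman's formulas to the draws and averages them. The resulting interval is valid uniformly over designs, and in standard designs it is the interval the researcher would have used anyway.

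## Appendix

### A. Proofs of the Finite-Sample Results

#### Proof of Lemma 1

*Point 1.* If $i$ and $j$ share a level-$b$ cluster, then $W_i=W_j$. If they share a level-$a$ cluster but not a level-$b$ cluster, their level-$b$ clusters lie in $A_{ij}$. Swapping the treatments of those two clusters preserves the design and leaves $W_{-A_{ij}}$ unchanged. Otherwise $A_{ij}$ is a union of level-$a$ clusters. Then $(W_i,W_j)$ is independent of $W_{-A_{ij}}$, and the two means are equal.

*Point 2.* Write $A_{ij}=u\cup u'$. Condition on the propensities of all clusters other than $u$, $u'$ and their descendants. These determine $W_{-A_{ij}}$. The pair $(\pi_u,\pi_{u'})$ remains exchangeable. Given that pair as well, $W_i$ and $W_j$ have means $\pi_u$ and $\pi_{u'}$.

*Point 3.* Assumption 1 says that $\mathbb E[(W_i-W_j)\phi(W_{-A_{ij}})]=0$ for every function $\phi$. This is linear in the design. **QED.**

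#### Proof of Lemma 2

We first show that, given $W_{-g}$ and the draws $r$, the vector $(D_u)$ is exchangeable and its law does not depend on $r$.

If $i$ and $j$ lie in the same unit $u$, then $A_{ij}\subset u$. So $\mathbb P(W_i=1,E)=\mathbb P(W_j=1,E)$ for every event $E$ determined outside $u$. Changing one draw therefore leaves the joint law of $(D_u)$ and $W_{-g}$ unchanged.

If $i\in u$ and $j\in u'\ne u$, then $A_{ij}=u\cup u'$. For every event $E$ determined outside $u\cup u'$,
$$\mathbb P(W_i=1,W_j=0,E)-\mathbb P(W_i=0,W_j=1,E)=\mathbb E[(W_i-W_j)1_E]=0.$$
So the law is invariant under transpositions.

Consequently, given $W_{-g}$, the count $m_1$ is independent of $r$. Given $(W_{-g},r,m_1)$, the treated units form a uniformly random subset of size $m_1$.

*Point 1.* We have
$$\mathbb E[m\bar X_d\mid W_{-g},r,m_1]=1\{m_d\ge1\}\sum_un_ux_{r(u)}(d).$$
Averaging over $r$ and $m_1$ gives $\mathbb P(m_d\ge1\mid W_{-g})\,T_{g,d}$. That probability equals $\mathbb E[1-F_{g,d}\mid W_{-g}]$.

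*Point 2.* Let $\Pi_{dd'}$ be the average of $X_uX_{u'}$ over ordered pairs $u\neq u'$ with $(D_u,D_{u'})=(d,d')$. Since $\bar X_d^2-s_d^2/m_d=\Pi_{dd}$,
$$
\widehat T_g^2-\widehat V_g=\mathbb E^*\left[(T^*)^2-V^*\right]=\mathbb E^*\left[1\{m_0,m_1\ge2\}\,m^2(\Pi_{11}+\Pi_{00}-2\Pi_{10})\right].\tag{1}
$$
Let $t_u=n_u(x_{r(u)}(1)-x_{r(u)}(0))$. Given $(W_{-g},r,m_1)$, the last integrand has mean
$$1\{m_0,m_1\ge2\}\,\frac m{m-1}\sum_{u\ne u'}t_ut_{u'}.$$
The draws are independent across units and of $m_1$. Hence (1) has conditional mean
$$\mathbb E[\theta_g\mid W_{-g}]\,\frac m{m-1}\sum_{u\ne u'}T_uT_{u'}.$$
This equals $\mathbb E[T_g^2-H_g\mid W_{-g}]$, because
$$\frac m{m-1}\sum_{u\ne u'}T_uT_{u'}=T_g^2-\frac m{m-1}\sum_u(T_u-T_g/m)^2.$$

*Point 3.* By Point 1, each $\widehat T_g-T_g$ has mean zero given all the others, so these variables are uncorrelated. Sum Point 2 over $g$. **QED.**

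#### Proof of Proposition 1

At any finer level, every stratum has only one arm, so the score is zero. At level $k$, every $F_v$ is zero, so $\kappa_k\ge2$. The $D_u$ do not depend on the draws. Thus $T^*$ is linear in the $X_u$, and the last integrand in (1) is linear in the products $X_uX_{u'}$ with $u\ne u'$. Taking $\mathbb E^*$ replaces each $X_u$ by the unit's total.

Let $J_d$ be the number of observations in arm $d$, and let $\widehat\varepsilon_u$ be the sum over unit $u$ of the residuals $Y_i-\widehat\mu_{W_i}$.

With pairs, all weights equal 2 and $\widehat n_d=2J_d$. If $u_d(v)$ is the unit of pair $v$ in arm $d$, then
$$\widehat{\mathbb V}_k=\sum_v\left(\widehat\varepsilon_{u_1(v)}/J_1-\widehat\varepsilon_{u_0(v)}/J_0\right)^2,$$
which is the pair-clustered estimator.

With one stratum, $\widehat n_d=mJ_d/m_d$ and residuals sum to zero in each arm. Therefore
$$\widehat{\mathbb V}_k=\sum_d\frac{m_d}{m_d-1}\sum_{u:D_u=d}\widehat\varepsilon_u^{\,2}/J_d^2 .$$

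With individuals as units, $\widehat n_d=n$, which gives the last row. **QED.**

#### Proof of Proposition 2

Take $x=Y$, and let
$$\xi_{g,d}=\widehat T_{g,d}-(1-F_{g,d})T_{g,d},\qquad \xi_g=\xi_{g,1}-\xi_{g,0}.\tag{2}$$
By Lemma 2, the $\xi_g$ are martingale differences in any order. Moreover,
$$\widehat T_{g,d}+F_{g,d}T_{g,d}=\mathbb E^*\left[m_g\bar X_d+1\{m_d=0\}T_{g,d}\right]\in[0,N_g].$$
So $\xi_g$ lies in a fixed interval of length $2N_g$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\Big|\sum_g\xi_g\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_gN_g^2}\Big).$$
Finally, $|\widehat T_g-T_g-\xi_g|\le n_gF_g$ and $\sum_gT_g=n\tau$. **QED.**

### B. Proof of Theorem 1

There are at most $K$ candidate levels, so we may study them one at a time. Fix $k\in\mathcal K$. Write $G=G_k$, and let $N$ be the size of the largest unit, so that $G/R\le n/N\le G$. Call a vector $x$ *bounded* if $N|x_i|\le1$ for all $i$. For bounded $x$ and a set of $m$ units, we have $|X_u|\le1$, $|T^*|\le2m$ and $0\le V^*\le4m^2$. The symbols $C$ and $c$ denote positive constants depending only on the fixed parameters.

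There may be few strata, so we cut the large ones. This is only a device for the proof. Let $M=\lceil G^{1/10}\rceil$. Each stratum with at least $2M$ units is cut uniformly at random into *groups* of prescribed sizes in $[M,2M)$. The cuts are independent across strata and of $(W,U)$. Every other stratum is a single group. Groups are indexed by $g$. We write $m_g$ and $m_v$ for the numbers of units in a group and in a stratum.

The proof relies on four lemmas. The first two show that cutting leaves the estimators almost unchanged. The third shows that single groups have little influence on the selection. The fourth is a central limit theorem that allows for selection.

#### Auxiliary lemmas

For a set $g$ of sibling units, let $x_{u,d}=\sum_{i\in u:W_i=d}x_i$. Let $\bar x_{g,d}$ and $\bar p_{g,d}$ be the averages of $x_{u,d}$ and $p_{u,d}$ over its units. Define
$$
a_d=\frac{\bar x_{g,d}}{\bar p_{g,d}},\qquad \zeta_u^g=\frac{x_{u,1}-a_1p_{u,1}}{\bar p_{g,1}}-\frac{x_{u,0}-a_0p_{u,0}}{\bar p_{g,0}} .
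$$

**Lemma B.1.** Let $x$ be bounded, and let $g$ have $m\ge2$ units and $\bar p_{g,0},\bar p_{g,1}\ge\epsilon/2$. Then
$$\Big|\widehat V_g(x)-\sum_u(\zeta^g_u)^2\Big|\le C\sqrt m.$$
In particular, $|\widehat V_g(x)|\le Cm$.

*Proof.* Note that $|a_d|\le1$. Let
$$\zeta_u^*=\frac{D_u(X_u-a_1)}{\bar p_{g,1}}-\frac{(1-D_u)(X_u-a_0)}{\bar p_{g,0}}.$$
These variables are bounded and independent under $\mathbb P^*$, and $\mathbb E^*\zeta_u^*=\zeta_u^g$. Let
$$
\Delta=\Big|\frac{m_1}m-\bar p_{g,1}\Big|+\sum_d\Big|\frac1m\sum_u1\{D_u=d\}(X_u-a_d)\Big| .
$$
Inside each absolute value is a centered average of $m$ independent bounded variables. So $\mathbb E^*\Delta^4\le C/m^2$. We claim that
$$
\Big|T^*-m(a_1-a_0)-\sum_u\zeta_u^*\Big|\le Cm\Delta^2,\qquad \Big|V^*-\sum_u(\zeta_u^*)^2\Big|\le C(1+m\Delta+m^2\Delta^4).
$$
If $\Delta>\epsilon/4$, both claims follow from the crude bounds on $T^*$ and $V^*$. Otherwise $m_d\ge m\epsilon/4$ and $|m/m_d-1/\bar p_{g,d}|\le C\Delta$. The first claim then follows from
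$$m(\bar X_d-a_d)=\frac m{m_d}\sum_{u:D_u=d}(X_u-a_d).$$
The second claim is trivial if $m<8/\epsilon$. If $m\ge8/\epsilon$, then $m_0,m_1\ge2$, and it follows from
$$
\frac{m^2s_d^2}{m_d}=\frac{m^2}{m_d(m_d-1)}\Big[\sum_{u:D_u=d}(X_u-a_d)^2-m_d(\bar X_d-a_d)^2\Big].
$$
The second claim gives $\mathbb E^*V^*=\sum_u\mathbb E^*(\zeta_u^*)^2+O(\sqrt m)$. By the first, the standard deviations of $T^*$ and $\sum_u\zeta_u^*$ differ by $O(1)$. Hence $\mathbb V^*(T^*)=\sum_u\mathbb V^*(\zeta_u^*)+O(\sqrt m)$. Subtracting gives the result. **QED.**

**Lemma B.2.** The following statements hold over the random cuts, uniformly over bounded $x$ and over treatment vectors with $\kappa_k\ge1$.

1. $\max_gF_g\le1/G$ with probability tending to one.
2. $\sum_g\widehat V_g(x)-\sum_v\widehat V_v(x)=o_p(G)$.
3. $\sum_g\widehat T_{g,d}(x)-\sum_v\widehat T_{v,d}(x)=o_p(\sqrt G)$ for $d=0,1$.

*Proof.* Uncut strata have $F_v\le1/G$ and contribute nothing to the differences, so consider cut strata only. Hoeffding's (1963) inequality holds for sampling without replacement. Thus, with probability at least $1-CGe^{-c\sqrt M}$, every group's $\bar p_{g,d}$ and $\bar x_{g,d}$ are within $M^{-1/4}$ of those of its stratum. On that event, $\bar p_{g,d}\ge\epsilon/2$ for large $G$.

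*Point 1.* On that event, $F_g\le2e^{-\epsilon M/2}\le1/G$ for large $G$.

*Point 2.* The variable $\zeta_u^g$ is bounded, and Lipschitz in $(\bar p_{g,d},\bar x_{g,d})$ when the shares are at least $\epsilon/2$. So $|\zeta_u^g-\zeta_u^v|\le CM^{-1/4}$. By Lemma B.1, the difference is at most $CG(M^{-1/4}+M^{-1/2})$.

*Point 3.* Use the same draws for strata and groups. Let $\Lambda=\sum_v\Lambda_v$, where
$$\Lambda_v=\sum_{g\subset v}m_g\bar X_d(g)-m_v\bar X_d(v).$$
The difference to be bounded is $\mathbb E^*\Lambda$. Let $m_d(g)$ be the number of draws in arm $d$ in group $g$. By Hoeffding's inequality again, with probability at least $1-CGe^{-c\sqrt M}$, every ratio $m_d(g)/m_g$ is within $2M^{-1/4}$ of $\bar p_{v,d}$.

Condition on the draws and on such counts. The $m_d(v)$ units of stratum $v$ drawn in arm $d$ are then allocated uniformly at random to slots, independently across strata. Group $g$ has $m_d(g)$ slots, each of weight $w_j=m_g/m_d(g)$. The weights sum to $m_v$, so $\Lambda_v$ has mean zero. The variance formula for a permutation statistic gives
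$$
\mathbb V(\Lambda_v\mid\cdot)=\frac{\sum_j(w_j-\bar w)^2\sum_{u:D_u=d}(X_u-\bar X_d(v))^2}{m_d(v)-1}\le2\sum_j\Big(w_j-\frac1{\bar p_{v,d}}\Big)^2\le Cm_vM^{-1/2}.
$$
For all other counts, $|\Lambda|\le2G$. Therefore
$$\mathbb E\Lambda^2\le CGM^{-1/2}+CG^3e^{-c\sqrt M}=o(G).$$
Jensen's inequality gives the same bound for $\mathbb E^*\Lambda$. **QED.**

**Lemma B.3.** Let $h=\mathbb P(\widehat k=k\mid W)$. For large $G$ and any cuts, there are functions $h_g$ of $W_{-g}$, with values in $[0,1]$, such that $\sum_g|h-h_g|\le K/\epsilon$.

*Proof.* Let $\eta(t)=\mathbb P(U\le t)$, which is nondecreasing and 1-Lipschitz. With an empty maximum equal to zero,
$$h=\Big(\eta(\kappa_k)-\max_{l\in\mathcal K,\,l>k}\eta(\kappa_l)\Big)_+ .$$
Each $\eta(\kappa_l)$ is the minimum of $\eta(q)$ over the terms $q$ in the definition of $\kappa_l$.

When $l=k$, the terms $1/(GF_v)$ of cut strata can be omitted. Indeed, if one of the shares of such a stratum is below $\epsilon$, the minimum is already zero. Otherwise $F_v\le2e^{-2\epsilon M}\le1/(2G)$, and the term has $\eta=1$.

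For each remaining term $q$, let $q^g$ be its maximum over the treatment vectors that agree with $W$ outside $g$. Let $\eta_l^g=\min_q\eta(q^g)$. Define $h_g$ by substituting $\eta_l^g$ for $\eta(\kappa_l)$ in the formula for $h$. If $q_*$ attains the minimum in $\eta(\kappa_l)$, then
$$0\le\eta_l^g-\eta(\kappa_l)\le\eta(q_*^g)-\eta(q_*).$$
There are two cases.

- The stratum of $q_*$ lies within one group, as it always does when $l>k$. Then the right side is nonzero for at most one $g$, and it is at most 1.
- The term is $q_*=\bar p_{v,d}/\epsilon$ for a cut stratum $v$. Then the right side is at most $m_g/(\epsilon m_v)$ for $g\subset v$, and it is zero for other groups.

In both cases, the sum over $g$ is at most $1/\epsilon$. Summing over $l\ge k$ gives the result. **QED.**

**Lemma B.4.** Let $\xi_g$ be a function of the treatments in group $g$, with $|\xi_g|\le b_g$ and $\mathbb E[\xi_g\mid W_{-g}]=0$. Let $h$ and $h_g$ be functions of $W$ and $W_{-g}$ respectively, with values in $[0,1]$ and $\sum_g|h-h_g|\le a$. For $\lambda>0$, let
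$$S=\sum_g\xi_g,\qquad Q=\sum_g\xi_g^2,\qquad \sigma^2=\max\{Q,\lambda^2\}.$$
Then for every $t$ there is a constant $C_t$ such that
$$
\left|\mathbb E\left[h\left(e^{\mathrm itS/\sigma}-e^{-t^2Q/(2\sigma^2)}\right)\right]\right|\le C_t\left[\frac{\sum_gb_g^3}{\lambda^3}\left(1+\frac{(\sum_gb_g^2)^{1/2}}\lambda\right)+\frac{a\max_gb_g}\lambda\right].
$$

*Proof.* Let $\sigma(q)^2=\max\{q,\lambda^2\}$. For $s\in[0,1]$ and $q\ge0$, define
$$
\Psi_s(x,q)=\exp\left(\frac{\mathrm istx}{\sigma(q)}-\frac{(1-s^2)t^2q}{2\sigma(q)^2}\right),\qquad \phi(x,q)=\frac{\Psi_s(x,q)}{\sigma(q)} .
$$
The quantity to be bounded is $\mathbb E[h\Psi_1(S,Q)]-\mathbb E[h\Psi_0(S,Q)]$. Differentiating gives
$$
\frac{d}{ds}\mathbb E[h\Psi_s(S,Q)]=\mathrm it\sum_g\mathbb E\left[h\,\xi_g\big(\phi(S,Q)-\xi_g\,\partial_x\phi(S,Q)\big)\right].
$$
We have $|\phi|\le1/\lambda$ and $|\partial_x^2\phi|\le t^2/\lambda^3$. Also, $q\mapsto\phi(x,q)$ is Lipschitz with constant $C_t(1+|x|/\lambda)/\lambda^3$. Therefore
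$$
\left|\phi(S,Q)-\xi_g\partial_x\phi(S,Q)-\phi(S-\xi_g,Q-\xi_g^2)\right|\le\frac{C_t\,\xi_g^2}{\lambda^3}\left(1+\frac{|S-\xi_g|}\lambda\right).
$$
The $\xi_g$ are uncorrelated, so $\mathbb E|S-\xi_g|\le(\sum_{g'}b_{g'}^2)^{1/2}$. Next, replacing $h$ by $h_g$ in the terms $h\,\xi_g\,\phi(S-\xi_g,Q-\xi_g^2)$ changes their sum by at most $a\max_gb_g/\lambda$. The resulting terms have mean zero, because $h_g$, $S-\xi_g$ and $Q-\xi_g^2$ are functions of $W_{-g}$. Integrate over $s$. **QED.**

#### Approximating the estimators

All $o_p$ and $O_p$ statements below are made on the event $\{\kappa_k\ge1\}$, outside which $h=0$.

Let $x_i(d)=(y_i(d)-\mu_d)/N$. This vector is bounded, and it sums to zero for each $d$. Define $\xi_{g,d}$ and $\xi_g$ by (2), so that $|\xi_g|\le4m_g$. Define $S$, $Q$ and $\sigma$ as in Lemma B.4, with
$$\lambda^2=(n/N)^2\delta/G\ge\delta G/R^2 .$$

*The point estimator.* By Lemma 2, the $\xi_{g,d}$ are centered and uncorrelated given the cuts. So $\sum_g\xi_{g,d}=O_p(\sqrt{GM})$. Points 1 and 3 of Lemma B.2 give
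$$\sum_v\widehat T_{v,d}(x)=\sum_g\xi_{g,d}+o_p(\sqrt G).$$
The same argument, applied to the vector $\mathbf 1/N$, gives $\widehat n_d/n=1+O_p(\sqrt{M/G})$. Moreover,
$$\frac nN(\widehat\mu_d-\mu_d)=\frac n{\widehat n_d}\sum_v\widehat T_{v,d}(x).$$
Since $M=o(\sqrt G)$, it follows that $\widehat\mu_d-\mu_d=o_p(1)$ and
$$\frac nN(\widehat\tau_k-\tau)=S+o_p(\sqrt G).\tag{3}$$

*The variance estimator.* The preceding bounds imply $N\max_i|(n/N)e_i-x_i|=o_p(1)$. For fixed $W$, $\widehat V_v$ is a quadratic form. By Lemma B.1, it is at most $Cm_v$ in absolute value on bounded vectors. By polarization, the associated bilinear form obeys a bound of the same order. Together with Point 2 of Lemma B.2, this gives
$$(n/N)^2\,\widehat{\mathbb V}_k=\sum_v\widehat V_v(x)+o_p(G)=\sum_g\widehat V_g(x)+o_p(G).\tag{4}$$
Let
$$\chi_g=\left(\widehat V_g-\widehat T_g^2+T_g^2-H_g\right)+2T_g\xi_g .$$
Since $|\widehat T_g-T_g-\xi_g|\le m_gF_g$,
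$$\widehat V_g=\xi_g^2+H_g+\chi_g+O(m_g^2F_g).$$
The variable $\chi_g$ depends only on the treatments in $g$ and is bounded by $Cm_g^2$. By Lemma 2, it has mean zero given $W_{-g}$. Hence $\mathbb E(\sum_g\chi_g)^2\le CGM^3=o(G^2)$. By Point 1 of Lemma B.2, the remainders sum to $O_p(M)$. Therefore
$$(n/N)^2\,\widehat{\mathbb V}_k=Q+\sum_gH_g+o_p(G).\tag{5}$$

*The $t$-statistic.* Let $t_k=|\widehat\tau_k-\tau|/\max\{\widehat{\mathbb V}_k,\delta/G\}^{1/2}$. From (3), (5) and $H_g\ge0$,
$$t_k\le\left(|S|/\sigma+o_p(1)\right)(1+o_p(1)).\tag{6}$$
Equality holds if every $H_g$ is zero.

#### Point 1

Apply Lemma B.4 given the cuts, with $b_g=4m_g<8M$ and with $a=K/\epsilon$ from Lemma B.3. Then average over the cuts. The bound is $O(M^{5/2}/\sqrt G)$, which tends to zero.

Let $Z$ be an independent standard normal variable. Consider the finite measures
$$B\mapsto\mathbb E\left[h\,1\{S/\sigma\in B\}\right]\quad\text{and}\quad B\mapsto\mathbb E\left[h\,1\{Z\sqrt Q/\sigma\in B\}\right].$$
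The difference between their characteristic functions tends to zero. The second measure is a mixture of centered normal laws with variances in $[0,1]$. Every subsequence therefore has a further subsequence along which it converges to such a mixture, which has no atom other than zero. By Lévy's continuity theorem, the first measure has the same limit. Thus, for every $z'>0$,
$$
\mathbb E\left[h\,1\{|S|/\sigma>z'\}\right]=\mathbb E\left[h\,1\{|Z|\sqrt Q/\sigma>z'\}\right]+o(1).\tag{7}
$$
Since $Q\le\sigma^2$, the right side is at most $\mathbb E[h]\,\mathbb P(|Z|>z')+o(1)$. Combining this with (6), and letting $z'$ increase to $z$, we obtain
$$
\mathbb P(\widehat k=k,\ \tau\notin CI)=\mathbb E\left[h\,1\{t_k>z\}\right]\le\alpha\,\mathbb P(\widehat k=k)+o(1).
$$
Sum over $k\in\mathcal K$. When no level is selected, $CI$ contains $\tau$. **QED.**

#### Point 2

Under a constant effect, $x_i(1)=x_i(0)$. So every $H_g$ is zero, and (6) is an equality. By (5) and the hypothesis on the floor, $Q\ge\lambda^2-o_p(G)$ on the event $\{\widehat k=k\}$. Hence $Q/\sigma^2=1+o_p(1)$ on that event. Then (7) gives
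$$\mathbb P(\widehat k=k,\ \tau\notin CI)=\alpha\,\mathbb P(\widehat k=k)+o(1).$$
The probabilities $\mathbb P(\widehat k=k)$ sum to $1+o(1)$. **QED.**

#### Point 3

By Lemma B.1 and the first equality in (4), $(n/N)^2\,\widehat{\mathbb V}_k\le CG+o_p(G)$. The result follows from $n/N\ge G/R$. **QED.**

### C. Proof of Theorem 2

Validity along every sequence is uniform validity. It therefore implies validity on average over any distribution of designs and outcomes in the class. Conversely, a probability bound that holds on average over outcomes holds for some outcomes.

#### Point 1

Let $\omega_1,\dots,\omega_G$ be independent fair signs, and let $c(i)$ be the cluster of observation $i$. Consider two models.

In the first, treatments are independent fair coin flips, and
$$y_i(1)=(1+\omega_{c(i)})/2,\qquad y_i(0)=(1-\omega_{c(i)})/2.$$
Then $\tau=\bar\omega$, the average sign.

In the second, draw independent fair signs $s_i$ and set $y_i(1)=y_i(0)=(1+s_i)/2$, so that $\tau=0$. Assign treatment by $2W_i-1=\omega_{c(i)}s_i$. Given $s$, clusters are independent and every treatment probability is $1/2$. Each cluster is a pair of hidden units, one of which is treated.

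In both models, the signs $2Y_i-1$ are independent and fair, they are independent of $\omega$, and $2W_i-1=\omega_{c(i)}(2Y_i-1)$. So the data have the same law. In the first model, $I$ must therefore contain both $0$ and $\bar\omega$ with probability at least $1-2\alpha-o(1)$. Finally,
$$\mathbb P\left(|\bar\omega|\ge G^{-1/2}/10\right)\to\mathbb P(|Z|\ge0.1)>0.9 .$$
**QED.**

#### Point 2

Let $y_i(1)=0$ and $y_i(0)=\omega_{c(i)}$, where the $\omega_c\in\{0,1\}$ are independent. Let $\pi_c$ be the treated share of cluster $c$. Consider two models.

In the first, $\mathbb P(\omega_c=1)=1/2$ and the design is $\mathcal D_f$.

In the second, $\mathbb P(\omega_c=1)=(1+f)/2$. Clusters with $\omega_c=0$ follow $\mathcal D_0$, and the others follow $\mathcal D_{2f/(1+f)}$. Given $\omega$, this design satisfies Assumption 1, by Point 1 of Lemma 1.

The data reveal $\omega_c$ unless $\pi_c=1$. In both models $\mathbb P(\pi_c=1)=f$. The other four cells have the following probabilities.

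| $(\omega_c,\pi_c)$ | $(0,1/4)$ | $(0,3/4)$ | $(1,1/4)$ | $(1,3/4)$ |
|---|---|---|---|---|
| First model | $(1+f)/4$ | $(1-3f)/4$ | $(1+f)/4$ | $(1-3f)/4$ |
| Second model | $(1-f)/4$ | $(1-f)/4$ | $(1+3f)/4$ | $(1-5f)/4$ |

Given its cell, a cluster's data have the same law in both models. The chi-square divergence per cluster is at most $4f^2/(1-3f)\le6f^2$. For the whole sample, it is at most $e^{6Gf^2}-1\le e^{0.06}-1<1/16$. The total variation distance is therefore at most $1/8$.

Consider the statistic
$$\tau^\dagger=-\frac1G\left(\#\{c:\pi_c=1\}+\#\{c:\pi_c<1,\ \omega_c=1\}\right).$$
In the second model, every fully treated cluster has $\omega_c=1$, so $\tau^\dagger=\tau$. In the first model, $I$ therefore contains both $\tau^\dagger$ and $\tau$ with probability at least $7/8-2\alpha-o(1)$. In that model,
$$G(\tau-\tau^\dagger)=\#\{c:\pi_c=1,\ \omega_c=0\}$$
is binomial with mean $Gf/2\to\infty$. It exceeds $Gf/3$ with probability tending to one. **QED.**
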